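\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}

\begin{document}

\title[A sharp Datko theorem for moments]{A sharp Datko theorem for the moments of mixing stochastic skew-evolution semiflows}
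\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93E15, 37L55, 60G10}
\keywords{polynomial stability, skew-evolution semiflows, Datko's theorem, Banach function spaces, strong mixing}

\begin{abstract}
Hai's Datko-type theorems for polynomial stability in mean test a cocycle on all integrable initial data, and therefore concern the essential supremum of its norm. We determine how far they extend to finite moments of the norm under strong mixing. We consider cocycles over measure-preserving semiflows that grow at most like $(t/s)^\omega$ and whose mixing coefficient between times $s$ and $\lambda s$ is $O(e^{-H(\lambda)})$. Here $H$ is continuous and increasing, and $H(b\lambda)\geq 2H(\lambda)$ for some $b>1$. Put $\varrho(t)=[H^{-1}(\ln t)]^{-\omega}$. A moment that is uniformly $o(\varrho)$ must decay polynomially, and we construct a scalar cocycle whose moment has exactly the order $\varrho$. Hence a Banach function space with the Fatou property, containing the indicators of bounded sets, gives a valid Datko criterion if and only if it does not contain $\varrho$. For Datko's integral condition this means $\int_1^\infty H(\lambda)\lambda^{-1-\omega}\,d\lambda=\infty$. The integral criterion for instability, restricted to deterministic initial data, fails in dimension three at every mixing rate.
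\end{abstract}

\maketitle

\section{Introduction}
For linear systems, a weak form of decay often improves itself to a strong one. The model result is due to Datko \cite{D70,D72}: an exponentially bounded evolution family is exponentially stable once its orbits are square integrable, uniformly in the initial time. Van Neerven \cite{vN} showed for semigroups that the Lebesgue space can be replaced by any Banach function space in which the norm of the indicator of $[0,t]$ tends to infinity. See \cite{Duoc} for evolution families.

The principle has been carried over to other decay rates and to random systems. Hai \cite{H16} proved a polynomial version, and Dragi\v{c}evi\'c \cite{Dr16} a version for exponential stability in average. The two directions meet in Hai's paper \cite{H19} on stochastic skew-evolution semiflows $(\Phi,\zeta)$, which we discuss only for measure-preserving $\zeta$. Under a polynomial growth bound, the condition
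\begin{equation}\label{hai}
\int_1^\infty\EE\|\Phi(ts,s,\cdot)\varphi\|\,\frac{dt}{t}\leq K\,\EE\|\varphi\|,
\end{equation}
imposed for all large $s$ and all integrable random vectors $\varphi$, yields $\EE\|\Phi(ts,s,\cdot)\varphi\|\leq Ct^{-c}\,\EE\|\varphi\|$ with $c>0$. The same paper replaces the integral by the norms of a large class of Banach function spaces, and treats instability as well. Related results include Datko conditions for negative Lyapunov exponents \cite{Dr17} and, recently, pathwise criteria for general growth rates \cite{GLL}.

The vector $\varphi$ in \eqref{hai} may depend on the whole future of the noise, and may be concentrated on the worst samples. As a result, the conclusion is an almost sure bound on $\|\Phi\|$ (Remark \ref{rem-dual}). So these theorems do not reach systems that are stable on average but have occasional long bursts of growth. For such systems one studies a finite moment of $\|\Phi\|$. If the coefficients are driven by a finite Markov chain, integrability of the second moment does imply its exponential decay \cite{FLJC}; see \cite{OP} for moment stability under Markov regenerative switching. We know of no earlier result that identifies the mixing rate needed when there is no such structure.

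This paper finds that rate, for each function space. Suppose that $\|\Phi(t,s,\cdot)\|\leq M(t/s)^\omega$ almost surely on a separable Banach space. Suppose also that the strong mixing coefficient between the times before $s$ and the times after $\lambda s$ is $O(e^{-H(\lambda)})$, where $H$ is continuous and increasing and $H(b\lambda)\geq2H(\lambda)$ for some $b>1$. The answer is governed by the function
$$
\varrho(t)=\big[H^{-1}(\ln t)\big]^{-\omega}.
$$
Fix $0<p<\infty$. If $(\EE\|\Phi(ts,s,\cdot)\|^p)^{1/p}=o(\varrho(t))$ uniformly in $s$, then this moment decays polynomially. On the other hand, there is a scalar system for which it lies between two positive multiples of $\varrho(t)$ (Theorem \ref{thm-critical}). A Banach space of sequences or functions, having the Fatou property and containing the indicators of bounded sets, gives a valid Datko criterion for the $p$-th moment exactly when it does not contain $\varrho$ (Theorems \ref{thm-discrete} and \ref{thm-continuous}). In particular, in finite dimensions, the theorem based on \eqref{hai} survives the restriction to deterministic $\varphi$ if and only if
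$$
\int_1^\infty\frac{H(\lambda)}{\lambda^{1+\omega}}\,d\lambda=\infty .
$$
Thus the rate $\exp(-\lambda^\kappa)$ suffices precisely when $\kappa\geq\omega$. When the integral converges, the counterexample is an equation $x'=\xi(t)x/t$ in which $\xi$ takes two values. For instability, no mixing rate permits the restriction to deterministic data (Theorem \ref{thm-inst}).

The main work is the counterexample. It needs a stationary binary process in which the probability of a long run of ones is far larger than the product of the probabilities of its two halves, although this dependence is almost invisible across a very short gap. We define the law by a signed expansion and then prove that it is positive. This way of defining a process goes back to Shearer \cite{Sh} and to Aaronson, Gilat, Keane and de Valk \cite{AGKV}, and the identity in Lemma \ref{lem-words} is an instance of the cluster method of Goulden and Jackson \cite{GJ}. The positive results use Cantor-like blocks, as in Merlev\`ede, Peligrad and Rio \cite{MPR}, together with an average over initial times. The idea that very fast mixing gives approximate submultiplicativity is familiar from the work of Bryc and Dembo \cite{BD} on large deviations.

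\section*{Notations}
For $A\subseteq\R$, we write $\calX_A$ for its indicator and $A_{\geq a}=A\cap[a,\infty)$. We put $T=\{(t,s):t\geq s\geq1\}$; any other positive starting time is reduced to $1$ by rescaling. The letter $\X$ denotes a separable Banach space, and $\calL(\X)$ the bounded operators on it. Expectation on the probability space $(\calM,\calB,\PP)$ is written $\EE$. We write $f\asymp h$ if $f/h$ lies between two positive constants. For $1\leq r<\infty$, the spaces $l^r_w$ and $L^r_w$ are the Lebesgue spaces on $\Z_{\geq1}$ and $\R_{\geq1}$ with weight $1/t$. The shift on two-sided sequences is $(Sy)_i=y_{i+1}$.

\section{Preliminaries}
\subsection{Skew-evolution semiflows}
We use the objects of \cite{H19}, with the added requirement that the measure is preserved.

\begin{defn}
A \emph{stochastic skew-evolution semiflow} is a pair of maps $\Phi:T\times\calM\to\calL(\X)$ and $\zeta:T\times\calM\to\calM$ such that, for $t\geq r\geq s\geq1$ and $y\in\calM$:
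\begin{enumerate}
\item $\zeta(s,s,y)=y$ and $\zeta(t,s,y)=\zeta(t,r,\zeta(r,s,y))$;
\item $\Phi(s,s,y)=I$ and $\Phi(t,s,y)=\Phi(t,r,\zeta(r,s,y))\Phi(r,s,y)$;
\item $\zeta$ and the maps $\Phi(\cdot)x$, $x\in\X$, are measurable, and $\zeta(t,s,\cdot)$ preserves $\PP$.
\end{enumerate}
\end{defn}

The random operators $U(t,s)=\Phi(t,s,\zeta(s,1,\cdot))$ satisfy $U(t,s)=U(t,r)U(r,s)$. For $0<p<\infty$, put
$$
m_p(t,s)=\big(\EE\|\Phi(t,s,\cdot)\|^p\big)^{1/p}=\big(\EE\|U(t,s)\|^p\big)^{1/p},
$$
and let $m_\infty(t,s)$ be the essential supremum of $\|\Phi(t,s,\cdot)\|$.

\begin{defn}
The pair $(\Phi,\zeta)$ is called
\begin{enumerate}
\item \emph{polynomially bounded with exponent} $\omega>0$ if, for some $M\geq1$,
\begin{equation}\label{growth}
m_\infty(t,s)\leq M(t/s)^\omega,\quad\forall (t,s)\in T;
\end{equation}
\item \emph{polynomially stable in the $p$-th moment} if there are $C,c>0$ with $m_p(t,s)\leq C(t/s)^{-c}$ on $T$.
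\end{enumerate}
\end{defn}

\begin{rem}\label{rem-dual}
Let $1\leq p\leq\infty$ and $1/p+1/p'=1$. Then $m_p(t,s)$ is the least constant $C$ such that
$$
\EE\|\Phi(t,s,\cdot)\varphi\|\leq C\|\varphi\|_{L^{p'}(\PP;\X)}\quad\text{for all }\varphi .
$$
One inequality is H\"older's. For the other, use a countable dense subset of the unit sphere to select measurably a unit vector that almost norms $\Phi(t,s,y)$, and multiply it by scalar functions. Thus boundedness in mean in the sense of \cite{H19} is \eqref{growth}, and stability in mean in that sense is the case $p=\infty$. We keep the same boundedness assumption and study $p<\infty$.
\end{rem}

\subsection{Mixing rates}
Let $\calF_a^{a'}$ be the $\sigma$-algebra generated by the vectors $U(t,s)x$ with $a\leq s\leq t\leq a'$ and $x\in\X$. On the polynomial time scale, the strong mixing coefficient (see \cite{Br}) takes the form
$$
\alpha(\lambda)=\sup_{s\geq1}\ \sup\big\{|\PP(E\cap E')-\PP(E)\PP(E')|:E\in\calF_1^s,\ E'\in\calF_{\lambda s}^\infty\big\}.
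$$
Let $V,V'\geq0$ be bounded and measurable for $\calF_1^s$ and $\calF_{\lambda s}^\infty$, respectively. Integrating over their level sets gives
\begin{equation}\label{cov}
\EE VV'\leq\EE V\,\EE V'+\alpha(\lambda)\|V\|_\infty\|V'\|_\infty .
\end{equation}

\begin{defn}
A \emph{rate} is a continuous, strictly increasing function $H:\R_{\geq1}\to\R_{\geq0}$ with $H(1)=0$ such that, for some $b>1$,
\begin{equation}\label{doubling}
H(b\lambda)\geq2H(\lambda),\quad\forall\lambda\geq1 .
\end{equation}
The class $\calC(\omega,H)$ consists of all stochastic skew-evolution semiflows that are polynomially bounded with exponent $\omega$ and satisfy $\alpha(\lambda)\leq Ae^{-H(\lambda)}$ for some $A\geq1$ and all $\lambda\geq1$. Writing $\Lambda=H^{-1}$, we define the \emph{critical profile} of the class by
$$
\varrho(t)=\Lambda(\ln t)^{-\omega},\quad t\geq1 .
$$
\end{defn}

By \eqref{doubling}, the function $\Lambda$ is defined on all of $\R_{\geq0}$ and $\Lambda(2u)\leq b\Lambda(u)$. Hence
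\begin{equation}\label{Lambda}
\Lambda(cu)\leq b\,c^{\log_2b}\Lambda(u),\quad\forall c\geq1,\ \forall u\geq0 .
\end{equation}
Since $\Lambda\geq1$, it follows that $\Lambda(u)\asymp\Lambda(v)$ whenever $1+u\asymp1+v$. The profile $\varrho$ decreases from $1$ to $0$, and it is bounded below by a constant times a negative power of $1+\ln t$. In particular it does not decay polynomially.

\begin{exa}
For $\kappa>0$, the function $H(\lambda)=\lambda^\kappa-1$ is a rate, with $\varrho(t)=(1+\ln t)^{-\omega/\kappa}$. Every continuous, convex, strictly increasing $H$ with $H(1)=0$ is a rate with $b=2$. So rates can grow arbitrarily fast.
\end{exa}

\subsection{Banach function spaces}
Let $\Omega$ be $\Z_{\geq1}$ with counting measure or $\R_{\geq1}$ with Lebesgue measure. A \emph{Banach function space} over $\Omega$ is a Banach space $\calQ$ of measurable functions such that, for measurable $f$, the conditions $|f|\leq|h|$ a.e.\ and $h\in\calQ$ imply $f\in\calQ$ and $|f|_\calQ\leq|h|_\calQ$. We set $|f|_\calQ=\infty$ for $f\notin\calQ$.

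\begin{defn}
The class $\calK(\Omega)$ consists of the Banach function spaces $\calQ$ over $\Omega$ such that:
\begin{enumerate}
\item $\calX_{[1,R]}\in\calQ$ for every $R\geq1$;
\item if $\sup_R|f\calX_{[1,R]}|_\calQ<\infty$, then $f\in\calQ$.
\end{enumerate}
\end{defn}

The second condition is a weak form of the Fatou property. Both conditions hold for $l^r_w$ and $L^r_w$.

\section{Polynomial stability}
Throughout this section we fix $\omega>0$, a rate $H$, and $0<p<\infty$.

\subsection{Some initial properties}
Let $(\Phi,\zeta)\in\calC(\omega,H)$, with constants $M$ and $A$, and put
$$
B=1+\ln A+2p(\ln M+\omega+1).
$$
Let $\nu(i)$ be the exponent of the largest power of $2$ dividing $i$. Given $t\geq e$, write $\tau=\ln t$ and define
$$
d_k=\ln\Lambda(B\tau)+k\ln b,\qquad o_1=0,\qquad o_{i+1}=o_i+\lceil\tau+d_{\nu(i)}\rceil .
$$
The first lemma says that the blocks $[o_i,o_i+\tau]$ of logarithmic time behave almost independently.

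\begin{lem}\label{lem-decouple}
For all $t\geq e$, $s\geq1$ and $n\geq1$,
$$
\EE\prod_{i=1}^n\|U(te^{o_i}s,e^{o_i}s)\|^p\leq2^n\prod_{i=1}^n\Big(m_p(te^{o_i}s,e^{o_i}s)+\frac1t\Big)^p .
$$
\end{lem}
\begin{proof}
By \eqref{doubling} we have $H(e^{d_k})\geq2^kB\tau$. As $\tau\geq1$, the choice of $B$ gives
\begin{equation}\label{alpha-small}
\alpha(e^{d_k})\leq(Mt^{\omega+1})^{-2^{k+1}p}.
\end{equation}
Let $V_i$ and $w_i$ denote the $i$-th factors of the left and right products. Then $V_i\leq(Mt^\omega)^p$ almost surely, $\EE V_i\leq w_i$, and $w_i\geq t^{-p}$. We show by induction on $j-i$ that
$$
\EE V_i\cdots V_j\leq2^{j-i}w_i\cdots w_j .
$$
The case $i=j$ is clear. Let $i<j$, and choose $l\in\{i,\dots,j-1\}$ for which $k=\nu(l)$ is largest. This set contains no multiple of $2^{k+1}$, so $j-i+1\leq2^{k+1}$. Apply \eqref{cov} to $V_i\cdots V_l$ and $V_{l+1}\cdots V_j$, with $\lambda=e^{d_k}$. By \eqref{alpha-small}, the error term is at most $t^{-p(j-i+1)}\leq w_i\cdots w_j$. Hence
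$$
\EE V_i\cdots V_j\leq(2^{j-i-1}+1)\,w_i\cdots w_j\leq2^{j-i}w_i\cdots w_j .\qedhere
$$
\end{proof}

The next lemma takes the place of the contraction criterion \cite[Lemma 3.1]{H19}. Contraction by a fixed factor is replaced by contraction by a small multiple of $\varrho(t)$, which is needed only on average over the initial times.

\begin{lem}\label{lem-criterion}
Let $(\Phi,\zeta)\in\calC(\omega,H)$. There are $\varepsilon>0$ and $t_0\geq e$ with the following property. Suppose that, for some $t_1\geq t_0$, every $s\geq1$ and every $R\in\Z_{\geq1}$ admit a number $t\in[t_0,t_1]$ with
\begin{equation}\label{average}
\frac1R\sum_{j=0}^{R-1}m_p(te^js,e^js)\leq\varepsilon\varrho(t).
\end{equation}
Then $(\Phi,\zeta)$ is polynomially stable in the $p$-th moment.
\end{lem}
\begin{proof}
Put $D=D(t)=1+\ln(b\Lambda(B\tau))$. Since $\sum_{i\leq n}\nu(i)\leq n$, we have $o_{n+1}\leq n(\tau+D)$. By \eqref{Lambda}, there is $C_0$, independent of $t$, with $e^{\omega D}\leq C_0/\varrho(t)$. Define $\varepsilon$ by
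$$
9\cdot2^{1/p}MC_0\,\varepsilon=e^{-1}.
$$
Again by \eqref{Lambda}, we can choose $t_0\geq e$ such that $D\leq\tau$ and $1/t\leq\varepsilon\varrho(t)$ for all $t\geq t_0$.

Fix $s\geq1$ and an integer $R\geq2\ln t_1$, and take $t$ as in \eqref{average}. Let $n\geq1$ be the largest index with $o_n+2\tau\leq R$. Then
\begin{equation}\label{Rn}
R<n(\tau+D)+2\tau\leq4n\tau .
\end{equation}
The integers $h+o_i$, where $0\leq h<\lfloor\tau\rfloor$ and $1\leq i\leq n$, are distinct and lie in $\{0,\dots,R-1\}$. There are $n\lfloor\tau\rfloor\geq R/8$ of them. By \eqref{average}, some $h$ therefore satisfies
$$
\frac1n\sum_{i=1}^n\Big(m_p(te^{h+o_i}s,e^{h+o_i}s)+\frac1t\Big)\leq9\varepsilon\varrho(t).
$$

The blocks $[h+o_i,h+o_i+\tau]$ lie in $[0,R]$. By \eqref{Rn}, their complement consists of at most $n+1$ intervals of total length at most $nD+2\tau$. Factor $U(e^Rs,s)$ accordingly. Use \eqref{growth} on the complementary intervals, and Lemma \ref{lem-decouple} with initial time $e^hs$ on the blocks. The inequality between the geometric and arithmetic means then gives
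$$
m_p(e^Rs,s)\leq M^{n+1}e^{\omega(nD+2\tau)}2^{n/p}\big(9\varepsilon\varrho(t)\big)^n\leq Mt_1^{2\omega}e^{-n}.
$$
By \eqref{Rn}, $n\geq cR$ with $c=1/(4\ln t_1)$. So $m_p(e^Rs,s)\leq Mt_1^{2\omega}e^{-cR}$ for all $s\geq1$ and all integers $R\geq2\ln t_1$. By \eqref{growth}, this extends to all real $R\geq0$ with a larger constant.
\end{proof}

\subsection{A binary process}
In this subsection $g:\Z_{\geq0}\to\Z_{\geq2}$ is an arbitrary non-decreasing function. We construct a stationary process in which the dependence attached to runs of length $n$ cannot be seen across a gap longer than $g(n)$. Fix
$$
q=\frac1{100},\qquad\pi_1=\frac q2,\qquad\pi_0=1-\pi_1,\qquad\theta=\frac q{\pi_0}=\frac2{199}.
$$

We identify a homogeneous polynomial of degree $\ell$ in two non-commuting variables $x_0,x_1$ with a signed measure on $\{0,1\}^\ell$. The mass of the word $i_1\dots i_\ell$ is the coefficient of $x_{i_1}\cdots x_{i_\ell}$, so products of polynomials are product measures. Put $\Delta=x_1-x_0$. Summing out a coordinate replaces $x_0$, $x_1$, $\Delta$ in that position by $1$, $1$, $0$.

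Let $F_{a,k}$ be the sum of all words of length $k$ in the letters $x_0$ and $\Delta$ that do not contain $a$ consecutive letters $x_0$. In particular $F_{a,0}=1$. For $n\geq3$, define
\begin{equation}\label{mu}
\mu_n=x_1\,\Delta\,F_{g(n),n-3}\,\Delta\,x_0^{g(n)} .
\end{equation}
This measure has total mass zero and degree $\ell_n=n+g(n)$. We call the two displayed letters $\Delta$ its \emph{markers}.

\begin{lem}\label{lem-words}
Every binary word has $\mu_n$-mass $0$, $1$ or $-1$, and the word $1^n0^{g(n)}$ has mass $1$. A word of non-zero mass begins with $1$ and ends with $0^{g(n)}$. Each of its maximal blocks of zeros has length at least $g(n)$, except possibly for an isolated zero in the second position. In particular, the total variation of $\mu_n$ is at most $2^n$.
\end{lem}
\begin{proof}
Put $a=g(n)$, and consider the formal series
$$
Y=\frac{1-x_0^a}{1-x_0},\qquad Z=\frac{1-x_0^a}{1-x_0^{a+1}}=\sum_{j\geq0}\big(x_0^{j(a+1)}-x_0^{j(a+1)+a}\big).
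$$
Since $Y^{-1}+x_0=Z^{-1}$, we have
$$
\sum_{k\geq0}F_{a,k}=\sum_{j\geq0}Y(\Delta Y)^j=(Y^{-1}-\Delta)^{-1}=(Z^{-1}-x_1)^{-1}=\sum_{j\geq0}Z(x_1Z)^j .
$$
So the $F_{a,k}$-mass of a word is a product of coefficients of $Z$, one for each maximal block of zeros. It lies in $\{0,\pm1\}$, equals $1$ for $1^k$, and vanishes if some maximal block of zeros is shorter than $a$. In \eqref{mu}, a zero produced by the second marker joins the final block $0^a$. Only the first marker can therefore produce a short block.
\end{proof}

A \emph{tile of type} $n$ is an interval of $\ell_n$ integers carrying the measure $q^{\ell_n-1}\mu_n$. Let $J\subset\Z$ be a finite interval. To a family of disjoint tiles in $J$ we attach the product of their measures and of $\pi_0x_0+\pi_1x_1$ at each uncovered site. Let $P_J$ be the sum of these products over all families, including the empty one.

\begin{lem}\label{lem-positive}
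$P_J$ is a probability measure on $\{0,1\}^J$.
\end{lem}
\begin{proof}
Only the empty family has non-zero total mass, so $P_J$ has mass $1$. We must show that the mass $P(\cdot)$ of every word is non-negative. Families that give the word mass zero are ignored below.

Call $1^m0^d$, with $m,d\geq1$, a \emph{syllable}. Tiles begin with $1$ and end with $0$, so they cover neither the leading zeros nor the trailing ones of a word. It therefore suffices to treat concatenations of syllables. For the same reason, two tiles never meet the same syllable. A family thus splits the syllables into consecutive groups. Each group is either one syllable that meets no tile, or the set of all syllables met by one tile. Let $\Gamma(v_1\dots v_r)$ be the mass given to the syllables $v_1\dots v_r$ by the families for which they form a single group. Then $P$ is the sum, over all splittings into groups, of the products of the values of $\Gamma$.

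Put $\gamma_i=q^{i-1}\theta^{g(i)}$. For a syllable $v=1^m0^d$, define
$$
w(v)=\pi_0^d\Big(\pi_1^m+\sum_{3\leq i\leq m,\ g(i)\leq d}\pi_1^{m-i}\gamma_i\Big).
$$
Since $\gamma_1/\pi_1+\gamma_2/\pi_1^2\leq6\theta^2/q<1$, we have
\begin{equation}\label{w1}
\pi_0^d\sum_{1\leq i\leq m,\ g(i)\leq d}\pi_1^{m-i}\gamma_i\leq w(v).
\end{equation}
We also note that
\begin{equation}\label{w2}
q^{i+d}\leq q\,\pi_0^d\gamma_i\quad\text{whenever }d\geq g(i).
\end{equation}

{\bf Step 1: one syllable.} Let $v=1^m0^d$. The empty family gives $\pi_1^m\pi_0^d$. A tile of type $n$ covers the last $i\geq1$ ones and the first $j+g(n)\leq d$ zeros, where $j\geq0$ and $n=i+j$. Its contribution has modulus at most
$$
\pi_1^{m-i}q^{i+j+g(n)-1}\pi_0^{d-j-g(n)}\leq\pi_0^d\pi_1^{m-i}\gamma_i\theta^j ,
$$
and $g(i)\leq g(n)\leq d$. For $j=0$ the contribution equals the right-hand side. These terms and the empty family add up to $w(v)$. By \eqref{w1}, the terms with $j\geq1$ have total modulus at most $w(v)\theta/(1-\theta)$. Hence
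\begin{equation}\label{G1}
\Gamma(v)\geq\tfrac34w(v).
\end{equation}

{\bf Step 2: several syllables.} Let $r\geq2$ and $v_l=1^{m_l}0^{d_l}$. A tile of type $n$ that meets all of $v_1,\dots,v_r$ covers the last $i\geq1$ ones of $v_1$ and the first $j+g(n)\leq d_r$ zeros of $v_r$, where $j\geq0$. The pair $(i,j)$ determines the tile, because
$$
n=i+d_1+\sum_{1<l<r}(m_l+d_l)+m_r+j .
$$
Its contribution has modulus at most
$$
\big(\pi_1^{m_1-i}q^{i+d_1}\big)\cdot\prod_{1<l<r}q^{m_l+d_l}\cdot\big(q^{m_r-1}\theta^{g(n)}\pi_0^{d_r}\big)\cdot\theta^j .
$$
By Lemma \ref{lem-words}, $d_l\geq g(n)\geq g(m_l)$ for $l\geq2$. So \eqref{w1} and \eqref{w2} bound each middle factor by $qw(v_l)$, and the last bracket by $w(v_r)$.

For the first bracket, Lemma \ref{lem-words} leaves two possibilities. The indices $i$ with $g(i)\leq d_1$ give at most $qw(v_1)$ in total, by \eqref{w1} and \eqref{w2}. The exceptional case $i=d_1=1$ gives $\pi_1^{m_1-1}q^2=2\theta\pi_1^{m_1}\pi_0\leq2\theta w(v_1)$. Summing over $j$ as well, we obtain
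\begin{equation}\label{G2}
|\Gamma(v_1\dots v_r)|\leq\frac{q+2\theta}{1-\theta}\,q^{r-2}\prod_{l=1}^rw(v_l)\leq(4q)^{r-1}\prod_{l=1}^rw(v_l).
\end{equation}

{\bf Step 3: induction.} Put $Q_0=1$ and $Q_l=P(v_1\dots v_l)/\prod_{i\leq l}w(v_i)$. We claim that $Q_l\geq Q_{l-1}/2$ for all $l\geq1$. Assume this for the smaller indices, so that $0<Q_{l-1-k}\leq2^kQ_{l-1}$. Splitting off the last group and using \eqref{G1} and \eqref{G2}, we get
$$
Q_l\geq\frac34Q_{l-1}-\sum_{k=1}^{l-1}(4q)^kQ_{l-1-k}\geq\Big(\frac34-\frac{8q}{1-8q}\Big)Q_{l-1}\geq\frac12Q_{l-1}.
$$
Hence every $Q_l$ is positive.
\end{proof}

Let $J_0\subset J$ be an interval. A family contributes to the marginal of $P_J$ on $J_0$ only if both markers of each of its tiles lie in $J_0$. There are finitely many such tiles, so this marginal is the same for all sufficiently large $J$. The limiting marginals are consistent and translation invariant. They define a shift-invariant probability measure $\PP_g$ on $\{0,1\}^{\Z}$.

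\begin{lem}\label{lem-mixing}
Let $G\geq3$ be an integer. If $E$ depends on $(y_i)_{i\leq0}$ and $E'$ depends on $(y_i)_{i>G}$, then
$$
|\PP_g(E\cap E')-\PP_g(E)\PP_g(E')|\leq\sum_{n\geq3,\ g(n)\geq G}(4q)^n .
$$
\end{lem}
\begin{proof}
By approximation, we may take cylinder events and replace $\PP_g$ by $P_J$ with $J$ large. Cut $J$ into $J^-$ and $J^+$ between the sites $G-1$ and $G$. The families in which no tile crosses the cut add up to $P_{J^-}\otimes P_{J^+}$. Under this probability measure, $E$ and $E'$ are independent.

The families containing a given crossing tile of type $n$ add up to
\begin{equation}\label{crossing}
P_{J'}\otimes q^{\ell_n-1}\mu_n\otimes P_{J''},
\end{equation}
where $J'$ and $J''$ are the parts of $J$ on the two sides of the tile. By Lemmas \ref{lem-words} and \ref{lem-positive}, this measure has total variation at most $2^nq^{\ell_n-1}$.

Suppose that $g(n)<G$, and expand $\mu_n$ into words in $x_1,x_0,\Delta$ as in \eqref{mu}. We claim that each word has a letter $\Delta$ in $[1,G]$. The first marker sits at a site $\leq G$. If it is not in $[1,G]$, then the tile covers all of $[1,G]$ with letters $x_0$ and $\Delta$. Since no word has more than $g(n)$ consecutive letters $x_0$, the claim follows. So \eqref{crossing} vanishes when the sites $1,\dots,G$ are summed out.

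At most $\ell_n$ tiles of type $n$ cross the cut. Hence the masses of $E$, $E'$ and $E\cap E'$ under $P_J$ and under $P_{J^-}\otimes P_{J^+}$ differ by at most $\sum_{g(n)\geq G}\ell_n2^nq^{\ell_n-1}$. The quantity to be estimated is at most three times this sum. Finally,
$$
3\ell_n2^nq^{\ell_n-1}\leq3\cdot2^n(2q)^{\ell_n-1}\leq6q(4q)^n\leq(4q)^n.\qedhere
$$
\end{proof}

For $0\leq\delta\leq1/4$, let $f(1)=1/q$ and $f(0)=\delta$. Put
$$
z_m=\int\prod_{i=1}^mf(y_i)\,d\PP_g(y),\qquad a_m=q^{g(m)},\qquad m\geq0 .
$$

\begin{lem}\label{lem-moments}
Suppose that, for some $C,\beta>0$,
\begin{equation}\label{slow}
a_m\leq C(1+k)^\beta a_{m+k},\quad\forall m,k\geq0 .
\end{equation}
If $\delta=0$, then $z_m\asymp a_m$. If in addition $g(n)\geq c\ln n$ for some $c>0$ and all $n\geq1$, then $z_m\asymp a_m$ also for every sufficiently small $\delta>0$.
\end{lem}
\begin{proof}
We compute $z_m$ from $P_J$ with $J$ large. The letters $x_1,x_0,\Delta$ are replaced by $1/q,\delta,1/q-\delta$ at the sites of $[1,m]$, and by $1,1,0$ elsewhere. Every family thus makes a non-negative contribution.

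For the lower bound we may take $\delta=0$, since $z_m$ increases with $\delta$. For $m\geq2$, the single tile of type $m+1$ starting at site $0$ contributes $q^{\ell_{m+1}-1}q^{-m}=a_{m+1}$. This is comparable to $a_m$ by \eqref{slow}. Also $z_0=1$ and $z_1\geq1/2$.

We turn to the upper bound. An uncovered site of $[1,m]$ gives the factor $1/2+\pi_0\delta\leq3/4$. A tile gives zero unless both its markers lie in $[1,m]$, and then it starts at a site $\geq0$. The value of $F_{a,k}$ is at most that of $(x_0+\Delta)^k$, namely $q^{-k}$. So such a tile of type $n$ gives at most $q^{-1}a_n\delta^j$, where $j$ is the number of its $g(n)$ final sites that lie in $[1,m]$, and $0^0=1$. Only a tile reaching beyond $m$ can have $j<g(n)$. The uncovered sites of $[1,m]$ and the tiles, truncated at $m$, partition either $[1,m]$ or $[0,m]$. Since $q^{-1}a_n\leq1$, it follows that $z_m\leq\tilde z_m+\tilde z_{m+1}$, where
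$$
\sum_{m\geq0}\tilde z_mu^m=\frac{N(u)}{1-W(u)}
$$
and
$$
W(u)=\frac34u+\sum_{n\geq3}\delta^{g(n)}u^{\ell_n},\qquad N(u)=1+\frac1q\sum_{n\geq3,\ j\geq0}a_n\delta^ju^{n+j}.
$$
Let $W_k$, $N_k$ and $c_k$ be the coefficients of $W$, $N$ and $1/(1-W)$. By \eqref{slow} and $\delta\leq1/4$, we have $N_k=O(a_k)$.

We claim that
$$
W(1)<1,\qquad L:=\sum_kW_k(1+k)^\beta<\infty .
$$
For $\delta=0$ this is trivial. In the other case $\delta^{g(n)}\leq n^{c\ln\delta}$, while $\ell_n=O(n)$ by \eqref{slow} with $m=0$. So the claim holds for small $\delta$. From the inequality $(1+k_1+\dots+k_j)^\beta\leq j^\beta\sum_i(1+k_i)^\beta$ we now obtain
$$
\sum_kc_k(1+k)^\beta\leq1+L\sum_{j\geq1}j^{\beta+1}W(1)^{j-1}<\infty .
$$
By \eqref{slow}, $\tilde z_m=\sum_{k\leq m}c_kN_{m-k}=O(a_m)$.
\end{proof}

\subsection{The critical decay}
We can now show that $\varrho$ is the exact order at which decay of a moment starts to improve itself.

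\begin{thm}\label{thm-critical}
Let $\omega>0$ and $0<p<\infty$, and let $H$ be a rate.
\begin{enumerate}
\item If $(\Phi,\zeta)\in\calC(\omega,H)$ and
$$
\liminf_{t\to\infty}\ \sup_{s\geq1}\frac{m_p(ts,s)}{\varrho(t)}=0,
$$
then $(\Phi,\zeta)$ is polynomially stable in the $p$-th moment.
\item There is $(\Phi,\zeta)\in\calC(\omega,H)$, with $\X=\R$, such that
$$
m_p(ts,s)\asymp\varrho(t)\quad\text{uniformly in }t,s\geq1 .
$$
In particular, it is not polynomially stable in the $p$-th moment.
\item If $H$ grows at most polynomially, the cocycle in {\rm(2)} can be taken to solve an equation $x'(t)=\xi(t)x(t)/t$, where the random step function $\xi$ takes two real values.
\end{enumerate}
\end{thm}
\begin{proof}
For (1), choose $t_1\geq t_0$ with $\sup_sm_p(t_1s,s)\leq\varepsilon\varrho(t_1)$, and apply Lemma \ref{lem-criterion} with $t=t_1$.

For (2) and (3), put
$$
\eta=\frac{\ln(1/q)}{p\omega},\qquad k(t)=\Big\lfloor\frac{\ln t}{\eta}\Big\rfloor,\qquad g(n)=\max\{2,\ k(\Lambda(n))-2\}.
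$$
Then $a_n\asymp\Lambda(n)^{-p\omega}$, and \eqref{slow} follows from \eqref{Lambda}. If $H$ grows at most polynomially, then $\Lambda(n)$ is at least a constant times a positive power of $n$, so $g(n)\geq c\ln n$ for some $c>0$. In that case take $\delta>0$ as in Lemma \ref{lem-moments}. Otherwise take $\delta=0$.

Put $\xi_1=\omega$ and $\xi_0=(\ln\delta)/(p\eta)\in[-\infty,0)$. On $\calM=\{0,1\}^\Z$ with $\PP=\PP_g$, define
$$
\zeta(t,s,y)=S^{k(t)-k(s)}y,\qquad\Phi(t,s,y)=\exp\int_s^t\xi_{y_{k(u)-k(s)}}\,\frac{du}{u},
$$
with the convention $e^{-\infty}=0$. This is a stochastic skew-evolution semiflow, and \eqref{growth} holds with $M=1$. Moreover $U(t,s)=\exp\int_s^t\xi(u)\,du/u$, where $\xi(u)=\xi_{y_{k(u)}}$. For $\delta>0$ this is the form required in (3).

{\bf Mixing.} The $\sigma$-algebra $\calF_1^s$ depends only on the $y_i$ with $i\leq k(s)$, and $\calF_{\lambda s}^\infty$ only on those with $i\geq k(\lambda s)$. The number of sites between these two sets is
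$$
G=k(\lambda s)-k(s)-1>\eta^{-1}\ln\lambda-2 .
$$
Let $\lambda\geq e^{5\eta}$, so that $G\geq3$. If $g(n)\geq G$, then $\ln\Lambda(n)\geq\eta(G+2)>\ln\lambda$, that is, $n>H(\lambda)$. By Lemma \ref{lem-mixing} and shift invariance,
$$
\alpha(\lambda)\leq\sum_{n>H(\lambda)}25^{-n}\leq2e^{-H(\lambda)} .
$$
Smaller values of $\lambda$ affect only the constant $A$. Thus $(\Phi,\zeta)\in\calC(\omega,H)$.

{\bf Moments.} Across the cell $[e^{i\eta},e^{(i+1)\eta}]$, the quantity $U^p$ is multiplied by $f(y_i)$. Across a part of a cell it is multiplied by at most $1/q$. Put $j=k(ts)-k(s)$. The interval $[s,ts]$ lies in $j+1$ consecutive cells and contains all of them except possibly the first and the last. Hence
$$
q^2z_{j+1}\leq m_p(ts,s)^p\leq q^{-2}z_{\max\{j-1,0\}} .
$$
Since $|j-\eta^{-1}\ln t|<1$, Lemma \ref{lem-moments} and \eqref{Lambda} give $m_p(ts,s)\asymp\Lambda(j)^{-\omega}\asymp\varrho(t)$.
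\end{proof}

\subsection{Discrete-time version}
The following theorem identifies the sequence spaces for which a Datko criterion holds for finite moments.

\begin{thm}\label{thm-discrete}
Let $\omega>0$ and $0<p<\infty$, let $H$ be a rate, and let $\calE\in\calK(\Z_{\geq1})$. The condition
\begin{equation}\label{datko-d}
\sup_{s\geq1}\big|\,j\mapsto m_p(js,s)\,\big|_\calE<\infty
\end{equation}
implies polynomial stability in the $p$-th moment for every $(\Phi,\zeta)\in\calC(\omega,H)$ if and only if $\{\varrho(j)\}_{j\geq1}\notin\calE$.
\end{thm}
\begin{proof}
$\bullet$ Necessity. If $\varrho\in\calE$, the system of Theorem \ref{thm-critical}(2) satisfies \eqref{datko-d} and is not polynomially stable in the $p$-th moment.

$\bullet$ Sufficiency. Let $\varrho\notin\calE$. Let $K$ be the supremum in \eqref{datko-d}, and take $\varepsilon,t_0$ from Lemma \ref{lem-criterion}. By the definition of $\calK$, the norms of $\varrho\calX_{[1,R]}$ are unbounded in $R$, while $\varrho\calX_{[1,t_0)}\in\calE$. So there is $t_1\geq t_0$ with $\varepsilon|\varrho\calX_{[t_0,t_1]}|_\calE>K$. For $s\geq1$ and $R\in\Z_{\geq1}$, the function
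$$
t\mapsto\frac1R\sum_{j=0}^{R-1}m_p(te^js,e^js)
$$
has norm at most $K$, by the triangle inequality. It therefore cannot exceed $\varepsilon\varrho$ at every point of its domain in $[t_0,t_1]$. This gives \eqref{average}, and Lemma \ref{lem-criterion} applies.
\end{proof}

For the weighted Lebesgue spaces, the condition on $\varrho$ can be read off directly from $H$.

\begin{cor}\label{cor-discrete}
Let $1\leq r<\infty$. The condition
$$
\sup_{s\geq1}\sum_{j=1}^\infty\frac{m_p(js,s)^r}{j}<\infty
$$
implies polynomial stability in the $p$-th moment throughout $\calC(\omega,H)$ if and only if
\begin{equation}\label{logint}
\int_1^\infty\frac{H(\lambda)}{\lambda^{1+r\omega}}\,d\lambda=\infty .
\end{equation}
\end{cor}
\begin{proof}
By Tonelli's theorem,
\begin{equation}\label{tonelli}
\int_1^\infty\varrho(t)^r\,\frac{dt}t=\int_0^\infty\!\!\int_{\Lambda(u)}^\infty\frac{r\omega}{\lambda^{1+r\omega}}\,d\lambda\,du=r\omega\int_1^\infty\frac{H(\lambda)}{\lambda^{1+r\omega}}\,d\lambda .
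\end{equation}
As $\varrho(t)^r/t$ decreases, $\varrho\notin l^r_w$ is equivalent to \eqref{logint}.
\end{proof}

\subsection{Continuous-time version}
The same characterization holds for spaces of functions.

\begin{thm}\label{thm-continuous}
Let $\omega>0$ and $0<p<\infty$, let $H$ be a rate, and let $\calQ\in\calK(\R_{\geq1})$. The condition
$$
\sup_{s\geq1}\big|\,t\mapsto m_p(ts,s)\,\big|_\calQ<\infty
$$
implies polynomial stability in the $p$-th moment for every $(\Phi,\zeta)\in\calC(\omega,H)$ if and only if $\varrho\notin\calQ$. For $\calQ=L^r_w$, with $1\leq r<\infty$, this happens if and only if \eqref{logint} holds.
\end{thm}
\begin{proof}
Theorem \ref{thm-critical}(2) and Lemma \ref{lem-criterion} allow real values of $t$. So the proof of Theorem \ref{thm-discrete} applies with $\calQ$ in place of $\calE$. The last assertion follows from \eqref{tonelli}.
\end{proof}

We now return to \eqref{hai}, with deterministic initial data.

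\begin{cor}\label{cor-vectors}
Let $\omega>0$ and let $H$ be a rate.
\begin{enumerate}
\item Suppose that $\int_1^\infty H(\lambda)\lambda^{-1-\omega}\,d\lambda=\infty$. Let $(\Phi,\zeta)\in\calC(\omega,H)$ and $\dim\X<\infty$. Then there is $K$ with
\begin{equation}\label{vector}
\int_1^\infty\EE\|\Phi(ts,s,\cdot)x\|\,\frac{dt}t\leq K\|x\|,\quad\forall s\geq1,\ \forall x\in\X,
\end{equation}
if and only if there are $C,c>0$ with
\begin{equation}\label{vector-stable}
\EE\|\Phi(ts,s,\cdot)x\|\leq Ct^{-c}\|x\|,\quad\forall t,s\geq1,\ \forall x\in\X .
\end{equation}
\item Suppose that the integral is finite. Then $\calC(\omega,H)$ contains a scalar equation $x'=\xi(t)x/t$, with $\xi$ taking two real values, that satisfies \eqref{vector} but not \eqref{vector-stable}.
\end{enumerate}
\end{cor}
\begin{proof}
If $e_1,\dots,e_d$ is a basis of $\X$, then $\|L\|\asymp\sum_i\|Le_i\|$ on $\calL(\X)$. So (1) follows from Theorem \ref{thm-continuous} with $p=r=1$; the implication from \eqref{vector-stable} to \eqref{vector} is immediate. In (2), the monotonicity of $H$ gives $H(\lambda)=O(\lambda^\omega)$. Now use Theorem \ref{thm-critical}(3) with $p=1$, together with \eqref{tonelli}.
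\end{proof}

\begin{rem}
The class $\calH(\R_{\geq1})$ of \cite{H19} consists of the Banach function spaces with $\inf_{s\geq1}|\calX_{[s,ts)}|_\calQ\to\infty$ as $t\to\infty$. No rate makes all of these spaces valid for a finite moment. Indeed, given $H$, the norm $|f|_\calQ=\operatorname{ess\,sup}|f|/\varrho$ defines a space in $\calK(\R_{\geq1})$ that contains $\varrho$. It belongs to $\calH(\R_{\geq1})$ because $|\calX_{[s,ts)}|_\calQ\geq1/\varrho(t)$.
\end{rem}

\begin{rem}
The substitution $t=e^u$ turns these results into statements about exponential stability. Consider systems with $\|U(v,u)\|\leq Me^{\omega(v-u)}$ almost surely, whose strong mixing coefficient at lag $u$ is $O(e^{-h(u)})$, where $h(\ln\lambda)$ is a rate. Take $p=r=2$ in Theorem \ref{thm-continuous}. The mean-square condition $\sup_u\int_u^\infty\EE\|U(v,u)\|^2\,dv<\infty$ then implies uniform exponential decay of $\EE\|U(v,u)\|^2$ for all such systems if and only if
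$$
\int_0^\infty h(u)e^{-2\omega u}\,du=\infty .
$$
On this time scale, the threshold for the mixing coefficient is doubly exponential.
\end{rem}

\section{Polynomial instability}
In \cite[Section 4]{H19}, polynomial growth in mean is deduced from integrability of the reciprocal of $\EE\|\Phi(ts,s,\cdot)\varphi\|$, again for all non-zero integrable $\varphi$. This criterion has no counterpart of Corollary \ref{cor-vectors}(1), even when the dependence has finite range.

\begin{thm}\label{thm-inst}
There is a stochastic skew-evolution semiflow on $\R^3$, consisting of invertible operators and belonging to every class $\calC(\omega,H)$, such that
$$
\EE\|\Phi(ts,s,\cdot)x\|\asymp(1+\ln t)^2\|x\|\quad\text{uniformly in }t,s\geq1\text{ and }x\neq0 .
$$
Thus, for some $K$,
$$
\int_1^\infty\big[\EE\|\Phi(ts,s,\cdot)x\|\big]^{-1}\,\frac{dt}t\leq K\|x\|^{-1},\quad\forall s\geq1,\ \forall x\neq0,
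$$
although no deterministic initial vector grows in mean like a positive power of $t$.
\end{thm}
\begin{proof}
Use the Euclidean norm, and let $L$ be the upper triangular $3\times3$ Jordan block with eigenvalue $1$. Let the coordinates $y_i$, $i\in\Z$, be independent and uniformly distributed on the three cyclic permutation matrices. With $k(t)=\lfloor\ln t\rfloor$ and $n=k(t)-k(s)$, put
\begin{equation}\label{conj}
\zeta(t,s,y)=S^ny,\qquad\Phi(t,s,y)=y_nL^ny_0^{-1}.
\end{equation}
The cocycle identity is immediate, and $U(t,s)=y_{k(t)}L^ny_{k(s)}^{-1}$. Hence $\alpha(\lambda)=0$ for $\lambda\geq e$. As $\|L^n\|\asymp(1+n)^2$, the bound \eqref{growth} holds for every $\omega>0$, and so does the upper estimate in the theorem.

As $n\to\infty$, the matrices $2n^{-2}L^n$ converge to the map $x\mapsto(x_3,0,0)$. Therefore
$$
2n^{-2}\,\EE\|L^ny_0^{-1}x\|\longrightarrow\tfrac13\big(|x_1|+|x_2|+|x_3|\big)
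$$
uniformly on the unit sphere. This gives the lower estimate for large $n$. For the remaining $n$ it follows from the invertibility of $L$. Finally, $k(ts)-k(s)$ differs from $\ln t$ by less than $1$.
\end{proof}

\begin{rem}
The construction \eqref{conj} also shows why Theorem \ref{thm-continuous} uses the operator norm, and why Corollary \ref{cor-vectors}(1) is restricted to finite dimensions. Let $\X$ be the Hilbert sum of the spaces $\R^{j^4}$, $j\geq1$. Let $L$ act on the $j$-th summand as $e^{-1/j}$ times the projection onto the first coordinate. Let the $y_i$ be independent and identically distributed, each acting on every summand by a uniformly distributed cyclic permutation. Then $\|\Phi\|\leq1$ and $\alpha(\lambda)=0$ for $\lambda\geq e$. For $n\geq1$ and $x=(x^{(j)})_j$,
$$
\EE\|L^ny_0^{-1}x\|^2=\sum_je^{-2n/j}j^{-4}\|x^{(j)}\|^2\leq Cn^{-4}\|x\|^2,
$$
so \eqref{vector} holds. But a unit vector $x$ in the $n$-th summand satisfies $\EE\|L^ny_0^{-1}x\|\geq\EE\|L^ny_0^{-1}x\|^2=e^{-2}n^{-4}$, so \eqref{vector-stable} fails.
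\end{rem}

\end{document}
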